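# Approximation Schemes for Multiple Description and Multiresolution Scalar Quantizer Design at All Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Known algorithms for globally optimal fixed-rate multiple description and multiresolution scalar quantizer design take time exponential in the number of codewords. This paper gives approximation schemes for finite-alphabet sources under squared error. For any fixed distribution on the received descriptions and any fixed ε > 0, they design two-description quantizers, and quantizers with any fixed number of resolutions, whose distortion is within a factor 1+ε of the global optimum. The rate constraints are met exactly, and no convexity constraint is imposed. The run time is a polynomial whose degree depends on neither the rates nor ε. When descriptions are erased independently with a common, inverse-polynomial probability, the two-description algorithm runs in quasi-polynomial time. In the same regime, three-description design is NP-hard to approximate within any polynomial factor.**

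## I. Introduction

A multiple description quantizer sends several indices for each source symbol, and its decoder must work from whichever indices arrive. A multiresolution quantizer is the special case in which the received indices always form a prefix. In both cases, the designer knows the source distribution, the rates, and the probability of each reception pattern, and seeks the least expected distortion. Write $N$ for the alphabet size, $M$ for the number of descriptions, and $K=2^{R_1+\cdots+R_M}$ for the number of index vectors. A conventional scalar quantizer can be optimized in time polynomial in $N$ at every rate. This paper asks how closely that guarantee can be matched when $M>1$.

Iterative descent algorithms [3], [4] find only local optima. Shortest path and dynamic programming algorithms [2], [5], [6] find the best code whose codecells are all convex, and this restriction can be arbitrarily costly [1], [2]. Optimal index assignments are known for translated lattice codebooks with an averaging decoder [7], but these codebooks are not optimized for the source.

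The closest prior work is that of Effros [1]. It uses the fact that the finest partition of an optimal code may be taken to be convex [2, Theorem 6] to find a global optimum in time $N^{O(K)}$. This is polynomial at fixed rates but doubly exponential in the total rate. Two descriptions of four bits each already give $K=256$.

This paper removes the rates from the exponent at the price of a factor $1+\varepsilon$ in distortion. Below, $n$ is the input length and probabilities are conditioned on receiving something.

1) *Two descriptions* (Theorem 2). Let $\delta>0$ and $\gamma\delta$ be the smaller and the larger probability of receiving a given description alone. A $(1+\varepsilon)$-optimal code can be designed in time
$$2^{O(\gamma\varepsilon^{-2}\log^2(2/\varepsilon\delta))}\,n^{O(1)}.$$

2) *$M$ resolutions* (Theorem 2). If the first resolution has probability $\delta>0$, the corresponding time is
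$$2^{O(M^3\varepsilon^{-2}\log^2(M/\varepsilon\delta))}\,n^{O(M)}.$$

3) *Three descriptions* (Theorem 1). Under independent erasures of inverse-polynomial probability, approximation within any polynomial factor is NP-hard. The first bound above is quasi-polynomial in this regime.

4) *Any fixed number of descriptions* (Theorem 3). Suppose the channel is fixed and each description can arrive alone. Then there is a quasi-polynomial scheme for integer sources whose range and inverse symbol probabilities are polynomially bounded.

To my knowledge, the first two are the first approximation schemes for these problems that run in time polynomial in both the alphabet size and the codebook size.

The methods draw on geometric clustering. Grids whose spacing grows with distance appear in [8], dynamic programs over dissections in [9], and dissections adapted to an optimal solution in [10]. The additional difficulty here is that index vectors are a scarce resource. As in capacitated clustering [11], a symbol cannot simply be reassigned to nearby codewords. Moreover, one tight cluster of side codewords may supply index pairs to codecells at arbitrarily many scales. The key step is to show that the line can be cut so that only a few of these scales need individual attention. The others are handled by counting, with union and relabeling operations like those that define clique-width [12].

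## II. Preliminaries

The alphabet $\mathcal X$ consists of $N$ integers, the least being $0$ and the greatest $U$. Rational alphabets reduce to this case by shifting and scaling. Symbol $x$ has rational probability $p(x)\ge p_{\min}>0$. Description $m\in\{1,\dots,M\}$ takes at most $K_m$ values, and $M\ge2$. The algorithms accept any positive integers $K_m$. No code uses more than $N$ values of a description, so we assume $K_m\le N$.

A *dyadic interval* has the form $[k2^j,(k+1)2^j)$ with $j,k\in\mathbb Z$. For $0<q\le 1$, let $\kappa(q)$ be the largest power of two not exceeding $q^{-1/2}$. Thus $\kappa(q)\ge1$ and $1/2<\kappa(q)\sqrt q\le 1$.

### A. Multiple Description Scalar Quantizers

An encoder $\alpha$ maps each symbol to an index vector $r=(r_1,\dots,r_M)$. With rational probability $q(b)$, the set of received descriptions is $b\subseteq\{1,\dots,M\}$. The decoder then outputs the codeword $\beta_b(r_b)$, where $r_b=(r_m:m\in b)$. The expected distortion is
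$$J=\sum_{x\in\mathcal X}p(x)f_{\alpha(x)}(x),\qquad f_r(x)=\sum_b q(b)\,(x-\beta_b(r_b))^2 .$$
Its minimum over all codes is $J^\star$.

The pattern $b=\emptyset$ adds the same amount to the distortion of every optimally decoded code. In the algorithms we discard it and normalize the remaining $q(b)$ to sum to one, which only strengthens a multiplicative guarantee. We assume that $\delta=\min_m q(\{m\})$ is positive. For $M=2$, write $q_1=q(\{1\})$, $q_2=q(\{2\})$, $q_0=q(\{1,2\})$, and $\gamma=\max(q_1,q_2)/\delta$. If $q_1$ or $q_2$ vanishes, the problem is a multiresolution problem.

A *cell* is a codecell of the finest partition, that is, a non-empty set $\alpha^{-1}(r)$. The centroid of a set $c\subseteq\mathcal X$ is $\mu(c)$.

### B. Multiresolution Scalar Quantizers

Here $q$ is supported on prefixes. Write $q_m=q(\{1,\dots,m\})$ and $Q_m=q_1+\dots+q_m$, and set $\delta=q_1$ and $\gamma=1$. We assume all $q_m>0$. Otherwise description $m$ can be merged with the next description, or dropped if it is the last.

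The prefixes $(r_1,\dots,r_m)$ used by the encoder form a forest, and we call them *nodes* of level $m$. There are at most $K_1$ nodes of level 1. A node of level $m<M$ has at most $K_{m+1}$ children, and the nodes of level $M$ are the cells. If $y_1,\dots,y_m$ are the codewords on the path to node $u$, then
$$f_u(x):=\sum_{i\le m}q_i(x-y_i)^2=Q_m\big((x-z_u)^2+h_u^2\big)$$
for a unique point $\pi_u=(z_u,h_u)$ with $h_u\ge0$.

## III. Codecell Structure

Convexity of the finest partition says nothing about how the cells share their indices. We first show that this sharing can make approximation hard. We then prove two properties that keep it under control.

### A. Three Descriptions Can Encode Bin Packing

**Theorem 1:** For every positive integer $d$, it is NP-hard to approximate $J^\star$ within a factor $N^d$ for $M=3$. This holds even if the source is uniform, $U\le N^{O(d)}$, each $K_m$ is a power of two, and the descriptions are erased independently with a common probability $\theta\ge N^{-O(d)}$. It holds whether or not the pattern $\emptyset$ is counted.

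*Proof:* Given positive integers with sum $kT$, it is strongly NP-hard to decide whether they can be divided into $k$ groups of sum $T$, since this problem includes 3-PARTITION [14]. By adding items of size $T$, assume that $k\ge2$ is a power of two. By scaling, assume that $2k$ divides $T$. We may also assume that no item exceeds $T$.

Let $B$ be the least power of two exceeding $(2k+1)T$. Add $2k^2$ items of size $F=(B-T)/2k>T$. A group of sum $B$ holds at most $2k$ of the new items. Hence a division into $k$ groups of sum $B$ puts exactly $2k$ new items in each group, and it exists if and only if the original division does. The resulting sizes $s_0,s_1,\dots$ are at most $F$ and sum to $kB$, and $2kF\le B$.

Put $N=\sum_j s_j^2$, $L=N^{d+5}$, $\theta=L^{-2}$, and $(K_1,K_2,K_3)=(k,B,B)$. Item $j$ becomes the cluster of symbols $jL+\{0,\dots,s_j^2-1\}$.

Suppose a division exists. For each group $i\in\{0,\dots,k-1\}$, lay out its items as disjoint intervals $A_j\subseteq\{0,\dots,B-1\}$ with $|A_j|=s_j$. Encode cluster $j$ bijectively onto
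$$\{i\}\times A_j\times\big((A_j+2iF)\bmod B\big).$$
Each of $(r_1,r_2)$ and $(r_1,r_3)$ determines the cluster. So does $(r_2,r_3)$, because $r_3-r_2$ differs from $2iF$ by less than $F$ modulo $B$, and this determines $i$. Therefore
$$J^\star\le 3\theta N^2+4\theta^2(NL)^2=7N^2/L^2 .$$

Conversely, suppose some code has $J<1/(16N)$. Two symbols with the same index vector would contribute at least $(1-\theta)^3/(2N)$ to $J$. Two symbols from different clusters with the same $(r_1,r_2)$, or the same $(r_1,r_3)$, would contribute at least $\theta(1-\theta)^2(L/2)^2/(2N)$. Both quantities exceed $1/(16N)$, so neither event occurs.

Let $N_{ji}$ count the symbols of cluster $j$ with $r_1=i$. Let $a_{ji}$ and $a'_{ji}$ count the values of $r_2$ and $r_3$ that these symbols use. Then $N_{ji}\le a_{ji}a'_{ji}$, and both $\sum_j a_{ji}$ and $\sum_j a'_{ji}$ are at most $B$. Hence $\sum_j\sqrt{N_{ji}}\le B$ for each $i$, and
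$$kB\ge\sum_j\sum_i\sqrt{N_{ji}}\ge\sum_j s_j=kB .$$
Equality forces each cluster to use a single value of $r_1$, and forces the sizes assigned to each value to sum to $B$. So a division exists.

The ratio between the two distortion bounds is $L^2/(112N^3)>N^d$. ■

### B. Few Cells at Each Scale Are Nearly Optimal

Fix $0<\varepsilon\le1$, and let $\eta$ be the largest power of two not exceeding $\varepsilon/(14M)$.

If $K_m=N$ for every description that can arrive alone, a code with zero distortion is immediate. Otherwise, two symbols share an index in some such description, and $J^\star\ge\delta p_{\min}/2$. We assume this from now on.

Let $\rho_0$ be the largest power of two with $\rho_0^2\le\eta\delta p_{\min}/2$. Call the powers of two in $[\eta\rho_0/4,\,U]$ *scales*. Their number is
$$\Lambda=O\big(\log (MU/\varepsilon\delta p_{\min})\big).$$
The next lemma combines the convexity argument of [1], [2] with a Whitney decomposition.

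**Lemma 1:** There exist a 1-Lipschitz function $\rho:\mathbb R\to[\rho_0,\infty)$, a partition of $\mathbb R$ into dyadic intervals called *atoms*, and a code with codewords in $[0,U]$, with the following properties.

(a) $\sum_x p(x)\rho(x)^2\le(1+\eta)J^\star$. Also, $\rho(t)\ge\operatorname{dist}(t,\mathcal X)$ for all $t$, and $\rho\le 2U$ on $[0,2U]$.

(b) $|W|\le\eta\rho(t)\le4|W|$ for each atom $W$ and each $t\in W$.

(c) The cells are intervals of $\mathcal X$, and the encoder is constant on each atom.

(d) If symbol $x$ lies in atom $W$, then $\sqrt{f_{\alpha(x)}(x)}\le(1+2\eta)\rho(x)$, and $\sqrt{f_{\alpha(x)}(t)}\le5|W|/\eta$ for all $t\in W$.

*Proof:* Take the decoder of an optimal code, with all codewords in $[0,U]$. Each $\sqrt{f_r(t)}$ is the Euclidean norm of the vector $(\sqrt{q(b)}\,(t-\beta_b(r_b)))_b$, so it is 1-Lipschitz. Set
$$\rho(t)=\max\Big\{\rho_0,\ \operatorname{dist}(t,\mathcal X),\ \min_r\sqrt{f_r(t)}\Big\}.$$
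Part (a) follows since $\rho_0^2\le\eta J^\star$.

Let the atoms be the maximal dyadic intervals $W$ with $|W|\le\eta\inf_W\rho$. They partition $\mathbb R$. The dyadic parent of an atom $W$ violates this inequality, so $2|W|>\eta(\rho(t)-2|W|)$ for $t\in W$. This gives (b).

Let $\alpha_0(t)$ be the lexicographically first $r$ minimizing $f_r(t)$. Since all differences $f_r-f_s$ are affine, each set $\alpha_0^{-1}(r)$ is an interval. Define $\alpha(x)=\alpha_0(x')$, where $x'$ is the least symbol in the atom $W$ of $x$. The map $x\mapsto x'$ is monotone, which gives (c).

Finally, $\sqrt{f_{\alpha(x)}(t)}\le\rho(x')+|W|$ for $t\in W$. The right side is at most both $\rho(x)+2|W|$ and $5|W|/\eta$, which gives (d). ■

We call this the *reference code*. It is used only in the analysis.

For each of its cells $c$, choose a shortest atom $W_c$ meeting $c$, and put $\sigma_c=|W_c|$. These atoms are distinct, lie in $[0,2U)$, and appear in the same order as their cells. Each $\sigma_c$ is a scale, and
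$$\sigma_c\le\eta\rho(x)\quad\text{for all }x\in c. \tag{1}$$

Let $Y(q)$ be the union, over all scales $\sigma$, of the multiples of $\kappa(q)\sigma$ that lie within $11\kappa(q)\sigma/\eta$ of $\mathcal X$. Then $|Y(q)|=O(N\Lambda/\eta)$. Suppose cell $c$ uses codeword $y$ for a pattern of probability $q>0$. By Lemma 1(d), rounding $y$ down to a multiple of $\kappa(q)\sigma_c$ gives a point $y'$ with
$$y'\in Y(q),\qquad q\,(y-y')^2\le\sigma_c^2. \tag{2}$$

### C. Few Scales Meet a Well-Chosen Cut

A cell at $x$ uses codewords at distance comparable to $\rho(x)$, up to a factor depending on $\delta$. A given point $t$ may be within reach of cells at all $\Lambda$ scales. The next lemma finds a point reached only at scales close to $\rho(t)$ and at large scales. Its proof is a penalized maximization in the manner of Ekeland [13].

**Lemma 2:** Let $C\ge1$. The middle third of any bounded interval $E$ contains a point $t$ with the following property. Whenever $\rho(x)\le s\le C\rho(x)$ and $|x-t|\le s$, we have $s\ge\rho(t)/2$, and
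$$s\le2C\rho(t)\qquad\text{or}\qquad s>|E|/(24C).$$

*Proof:* The bound $\rho(t)\le\rho(x)+s\le2s$ holds for any choice of $t$.

Let $t_0$ be the midpoint of $E$, and let $Z=\{y:C\rho(y)\le|E|/12\}$. If $t_0\notin Z$, take $t=t_0$. Then $s\ge\rho(t_0)/2>|E|/(24C)$.

Otherwise, let $t$ maximize $\rho(y)-|y-t_0|/(2C)$ over $Z$. The maximum exists since $Z$ is closed and $\rho$ is bounded on $Z$. Comparison with $t_0$ gives $|t-t_0|\le2C\rho(t)\le|E|/6$. If $x\notin Z$, then $s\ge\rho(x)>|E|/(12C)$. If $x\in Z$, then
$$\rho(x)\le\rho(t)+|x-t|/(2C)\le\rho(t)+\rho(x)/2,$$
and so $s\le C\rho(x)\le2C\rho(t)$. ■

## IV. Near-Optimal Code Design

Subsections A–C treat two-description and multiresolution codes together. The algorithm assembles a code from pieces. A piece may *offer* an index whose codewords lie in a known region, and it may *request* such an index. Set
$$H=\lceil10\sqrt\gamma/\eta\rceil,\qquad C=\lceil2H/\delta\rceil .$$

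### A. Assembling Codes from Pieces

A dyadic interval of length $\ell$ is *permitted* if $\eta\rho_0/4\le\ell\le8CU$ and its distance from $\mathcal X$ is at most $H\ell$. A permitted square is a product of two permitted intervals of equal length. A *label* is a permitted interval or square together with a *kind*. Its *side* is its length or side length. Containment between labels requires equal kinds.

**Two-description pieces.** The kinds are *row* and *column*, which carry intervals, and *pair*, which carries a square.

- A *side piece* has one offer, of kind row or column, and cost zero. It counts against the budget $K_1$ or $K_2$, respectively.
- A *cell piece* covers a non-empty interval $c$ of $\mathcal X$ and has one request $I\times I'$, of kind pair. Its cost is
$$\sum_{x\in c}p(x)\Big[q_0(x-\mu(c))^2+q_1\sup_{a\in I}(x-a)^2+q_2\sup_{a'\in I'}(x-a')^2\Big].$$

**Multiresolution pieces.** The kinds are $1,\dots,M-1$, and all carry squares. Put $\kappa_m=\kappa(Q_m)$. For a label $\lambda$ of kind $m$ whose square $D$ has side $\kappa_m\sigma$, define
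$$G_\lambda(x)=(1+\eta)^m\Big[Q_m\sup_{(z,h)\in D}\big((x-z)^2+h^2\big)+3m\sigma^2/\eta\Big].$$
Enlarging $\lambda$ cannot decrease $G_\lambda$.

- A *node piece* of level $m<M$ has a codeword $y\in Y(q_m)$, one request $\lambda$ of kind $m-1$, and $K_{m+1}$ identical offers $\lambda'$ of kind $m$. It has cost zero and must satisfy
$$G_\lambda(x)+q_m(x-y)^2\le G_{\lambda'}(x)\quad\text{for all }x\in\mathcal X. \tag{3}$$
At level 1 there is no request, $G_\lambda$ is read as $0$, and the piece counts against the budget $K_1$.
- A *cell piece* covers a non-empty interval $c$ of $\mathcal X$ and has one request $\lambda$, of kind $M-1$. Its cost is $\sum_{x\in c}p(x)[G_\lambda(x)+q_M(x-\mu(c))^2]$.

A *summary* records a covered interval of $\mathcal X$ (possibly empty), a number of pieces, the amount of each budget used, and multisets of offers and requests. Each piece has an evident summary.

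Two summaries can be *added* if their covered intervals are disjoint and have an interval as their union. Their sum covers this union, and it adds their counts and multisets. In the two-description case the sum also gains pair offers. It gains one offer $I\times I'$ for each choice of a row offer $I$ from either summand and a column offer $I'$ from the other. These new offers may temporarily be rectangles.

A *reduction* of a summary is the result of any sequence of the following moves.

1) Enlarge an offer to a label containing it.
2) Delete an offer.
3) Cancel a request against an offer that it contains, removing both.

A *derivation* is a binary tree of summaries. Each leaf is a reduction of the summary of a piece, and each internal vertex is a reduction of the sum of its children. The cost of a derivation is the total cost of its pieces. A derivation is *complete* if its root covers $\mathcal X$, has no requests, and respects the budgets.

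**Lemma 3:** A complete derivation yields a code of the required rates whose distortion is at most the cost of the derivation.

*Proof:* For two descriptions, give each side piece its own index and a codeword in its interval. A pair offer refers to one row and one column, and it contains their pair of codewords. A given row and column generate an offer at most once, at the vertex where they first meet. The cancellations therefore assign distinct index pairs to the cell pieces, with side codewords in the requested squares. Use centroids as the central codewords. The distortion of each cell is then at most its cost.

For multiresolution codes, trace each cancelled offer back to its node piece, and make that piece the parent of the requesting piece. This gives a forest that obeys the rate constraints. By induction on the level, (3) and the monotonicity of $G$ show that $f_u\le G_{\lambda'}$ on $\mathcal X$ for each node piece $u$ with offers $\lambda'$. Using centroids at level $M$ finishes the proof. ■

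### B. Small Summaries Suffice

A label of side $\ell$ is *near* $t$ if each of its one or two intervals is within distance $3H\ell$ of $t$ or of $0$. For real $t$ and $\ell_0>0$, the corresponding *window* is the set of labels near $t$ with side in $[\ell_0,\,200HC^2\ell_0]$. Every window has at most
$$w=O(MH^2\log C)$$
labels.

A summary is *small* if it has at most $(M+1)N$ pieces, all multiplicities are at most $N$, and the following condition holds. Apart from at most $4M$ exceptional labels, its labels lie in a union of four windows, and each occurs at most $4C+4$ times as an offer and at most $4C+4$ times as a request.

**Lemma 4:** There is a complete derivation of cost at most $(1+\varepsilon)J^\star$ in which every summary is small.

*Proof:* We build the derivation from the reference code.

*Step 1: Objects and links.* We place *objects* at distinct locations in $[0,2U)$ and join them by *links*. A link $e$ has one *consumer*, located at a point $x_e$ in an atom of length $\sigma_e$, and one or two *suppliers*. It also has a kind, a side $\ell_e$, and a point $\pi_e\in\mathbb R^2$.

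For two descriptions, the objects are the cells and the indices in use. An index is located at its side codeword, and a cell $c$ at a point of $W_c$. Each cell is the consumer of one link, of kind pair, whose suppliers are its two indices. Let $\pi_e$ be the pair of side codewords, and let $\ell_e=\kappa(\max(q_1,q_2))\,\sigma_c$. By Lemma 1(d), both codewords are within $5\sigma_c/(\eta\sqrt\delta)<H\ell_e$ of every point of $W_c$.

To make the locations distinct, shift the side codewords slightly to the right, and then choose the cell locations to avoid them. A sufficiently small shift preserves the bound $H\ell_e$ and membership in every permitted interval.

For multiresolution codes, the objects are the nodes. For a node $v$, let $W_v$ be a shortest atom $W_c$ among the cells $c$ at or below $v$, and let $\sigma_v=|W_v|$. Choose distinct locations $x_v\in W_v$. If $c$ is below a node $u$ of level $m$, Lemma 1(d) gives
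$$\|(t,0)-\pi_u\|<H\kappa_m\sigma_c\quad\text{for all }t\in W_c. \tag{4}$$
Each child $v$ of $u$ is the consumer of a link of kind $m$ with supplier $u$, point $\pi_e=\pi_u$, and side $\ell_e=\kappa_m\sigma_v$. Since $\sigma_u\le\sigma_v$, (4) gives $|x_u-x_v|<2H\ell_e$.

Put $s_e=2H\ell_e$. In both cases the following statements hold.

- All objects of $e$ lie within $s_e$ of $x_e$.
- Each coordinate of $\pi_e$ lies within $H\ell_e$ of $x_e$ or of $0$.
- Consumers of distinct links of the same kind lie in distinct atoms.
- Since $\sigma_e\le\ell_e\le\sigma_e/\delta$, Lemma 1(b) gives
$$\rho(x_e)\le s_e\le C\sigma_e\le C\rho(x_e). \tag{5}$$

Let $\lambda_e(\ell)$ be the dyadic square of side $\ell$ containing $\pi_e$, with the kind of $e$. The square $\lambda_e(\ell_e)$ is permitted, because the consumer's atom contains a symbol and $0\in\mathcal X$.

*Step 2: The summaries.* Start with $[0,2U)$. Recursively split every interval that holds two or more objects into half-open parts, at the point given by Lemma 2. Lengths shrink geometrically, so the process ends.

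For an interval $E$ of this tree, put $\omega(E)=|E|+\sup_E\rho$. Let $\ell(E)$ be the least power of two that is at least $C\omega(E)$. This length is at most $8CU$ and is monotone in $E$. A link is *cut* by $E$ if some but not all of its objects lie in $E$. Write $\ell_e(E)=\min\{\ell_e,\ell(E)\}$.

If $E$ holds an object, define $S(E)$ to cover the cells located in $E$ and to count the objects in $E$ as its pieces. The covered set is an interval of $\mathcal X$, since the atoms $W_c$ are ordered like the cells. The requests and offers of $S(E)$ are as follows.

(i) Each cut link whose consumer is in $E$ contributes the request $\lambda_e(\ell_e)$.

(ii) Each cut link whose suppliers are all in $E$ contributes the offer $\lambda_e(\ell_e(E))$.

(iii) For two descriptions, each index in $E$ that belongs to a cut link contributes one row or column offer. This is the dyadic interval containing its codeword whose length is the least $\ell_e(E)$ among those links.

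*Step 3: Each $S(E)$ is small.* There are at most $(M+1)N$ objects, at most $N$ links of each kind, and at most $N$ indices of each description. This gives the first two conditions.

The labels of side $\ell(E)$ are the exceptions. For two descriptions, they are determined by codewords $a\in E$. They are permitted since $\operatorname{dist}(a,\mathcal X)\le\rho(a)\le\ell(E)$. There are at most $2+2+4$ of them since $|E|\le\ell(E)$.

For multiresolution codes, a node $u$ of level $m$ located in $E$ satisfies
$$2H\kappa_m\sigma_u\le C\rho(x_u)\le\ell(E). \tag{6}$$
By (4), $\pi_u$ is within $\ell(E)/2$ of $(t,0)$ for every $t\in W_u$. So the labels of side $\ell(E)$ are permitted, and there are at most three of each kind.

Every other label has side $\ell_e<\ell(E)$ for some cut link $e$, and each link accounts for at most one occurrence of each kind. Two objects of $e$ are separated by an endpoint $t$ of $E$. Hence $|x_e-t|\le s_e$, and the label is near $t$. No object lies outside $[0,2U)$, so $t$ is the splitting point of an ancestor of $E$. By (5) and Lemma 2, either
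$$\rho(t)/2\le s_e\le2C\rho(t),$$
or $|E|<24Cs_e$. In the second case $\omega(E)\le2|E|+\rho(t)\le50Cs_e$, and therefore
$$\omega(E)/(50C)\le s_e<2H\ell(E)<4HC\omega(E).$$
Thus two windows for each endpoint contain all these labels.

Finally, fix a kind, a side, and an endpoint $t$. The links in question have a common $\sigma_e$. Their consumers lie in distinct atoms of that length, each meeting $[t-C\sigma_e,\,t+C\sigma_e]$. There are at most $2C+2$ such atoms, which gives the multiplicity bound.

*Step 4: The leaves.* Suppose $E$ holds one object. For a cell $c$ with link $e$, use the cell piece covering $c$ with request $\lambda_e(\ell_e)$. For an index, use the side piece with the offer in (iii). In both cases, the summary of the piece is $S(E)$.

To treat nodes, let $\lambda$ be a label of kind $m$ and side $\kappa_m\sigma$ that contains $\pi_u$, where $u$ has level $m$. Its diameter is at most $\sqrt2\,\sigma/\sqrt{Q_m}$. The inequality $(a+a')^2\le(1+\eta)(a^2+a'^2/\eta)$ therefore gives
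$$(1+\eta)^m\Big[f_u+\frac{3m\sigma^2}{\eta}\Big]\le G_\lambda\le(1+\eta)^{m+1}\Big[f_u+\frac{(3m+2)\sigma^2}{\eta}\Big]. \tag{7}$$

Now let $v$ be a node of level $m<M$ with codeword $y$. Let $y'$ be its rounding (2) at scale $\sigma_v$. Let $\lambda$ be the request $\lambda_e(\ell_e)$ of the link to its parent, if there is one. Let $\lambda'$ be the label of kind $m$ and side $\kappa_m\sigma_v$ containing $\pi_v$, which is permitted by (4). We have
$$q_m(x-y')^2\le(1+\eta)\big[q_m(x-y)^2+\sigma_v^2/\eta\big].$$
Together with (7), this gives
$$G_\lambda(x)+q_m(x-y')^2\le(1+\eta)^m\big[f_v(x)+3m\sigma_v^2/\eta\big]\le G_{\lambda'}(x).$$
So these data form a node piece. Node $v$ supplies at most $K_{m+1}$ links, and each has $\ell_e(E)\ge\kappa_m\sigma_v$ by (6) and the choice of $\sigma_v$. Hence the summary of this piece reduces to $S(E)$.

*Step 5: The internal vertices.* Let $E$ split into $E_1$ and $E_2$. If one part holds no object, then $S(E)$ is a reduction of the summary of the other part. Reductions compose, so this step can be merged with the previous one.

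Otherwise, consider a link $e$ that is cut by $E_1$ or $E_2$ and whose suppliers all lie in $E$. The sum $S(E_1)+S(E_2)$ has an offer for $e$ that is contained in $\lambda_e(\ell_e(E))$. If the suppliers lie in one part, this offer comes from (ii). If they lie in different parts, it is the product of their offers from (iii). Distinct links receive distinct offers, because distinct cells have distinct index vectors.

If the consumer of $e$ lies in $E$, cancel this offer against its request. Otherwise enlarge it to $\lambda_e(\ell_e(E))$. Every link cut by $E$ is also cut by each part that holds one of its objects. So the offers in (iii) for $E$ are enlargements of those for $E_1$ and $E_2$. Deleting all remaining offers leaves $S(E)$.

No link is cut by $[0,2U)$, and the reference code respects the budgets. The derivation is therefore complete.

*Step 6: The cost.* Replacing $\mu(c)$ by the reference codeword of $c$ cannot decrease the cost of a cell piece. We bound the bracketed term for each $x\in c$ after this replacement, using Lemma 1(d) and (1). For two descriptions, it is at most
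$$\Big(\sqrt{f_{\alpha(x)}(x)}+\sqrt2\,\sigma_c\Big)^2\le(1+4\eta)^2\rho(x)^2 .$$
For multiresolution codes, (7) bounds it by
$$(1+\eta)^M\big[f_{\alpha(x)}(x)+3M\sigma_c^2/\eta\big]\le(1+\eta)^M\big[(1+2\eta)^2+3M\eta\big]\rho(x)^2 .$$
By Lemma 1(a), the total cost in either case is at most $e^{7M\eta}J^\star\le e^{\varepsilon/2}J^\star\le(1+\varepsilon)J^\star$. ■

### C. The Algorithm

The algorithm lists all small summaries and processes them in order of their number of pieces. For each, it computes the least cost of a derivation that ends in that summary and uses only small summaries. A summary with one piece is compared with every piece. Any other summary is compared with every sum of two earlier summaries. The algorithm returns the code of a cheapest complete derivation. It needs no knowledge of $\rho$, the atoms, or the cuts.

**Theorem 2:** Consider fixed-rate scalar quantization of a finite-alphabet source under squared error, with arbitrary rates, $0<\varepsilon\le1$, and $\delta>0$ and $\gamma$ as in Section II. The algorithm returns a code of the required rates with $J\le(1+\varepsilon)J^\star$. For two descriptions, it runs in time
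$$2^{O(\gamma\varepsilon^{-2}\log^2(2/\varepsilon\delta))}\,n^{O(1)}.$$
For $M$ resolutions, it runs in time
$$2^{O(M^3\varepsilon^{-2}\log^2(M/\varepsilon\delta))}\,n^{O(M)}.$$
The implied constants are absolute.

*Proof:* The distortion bound follows from Lemmas 3 and 4.

The numbers of labels and pieces are polynomial in $n$ and $C$. All costs and all tests (3) use rational numbers of length polynomial in $n$ and $\log C$. The number of distinct windows is also polynomial in $n$ and $C$, since the membership of each label is decided by comparing $t$ and $\ell_0$ with a bounded number of thresholds.

A small summary is specified by its covered interval, its counts, four windows, the multiplicities in those windows, and at most $4M$ exceptional labels with their multiplicities. The number of small summaries is therefore at most
$$(4C+5)^{8w}(nC)^{O(M)}=2^{O(MH^2\log^2C)}\,n^{O(M)}.$$

It remains to test whether $S$ is a reduction of $S'$. Their covered intervals and counts must agree, and the requests of $S$ must form a sub-multiset of those of $S'$. Each offer of $S$ and each removed request must then be assigned its own offer of $S'$ that it contains. These conditions are also sufficient. The last is a bipartite matching problem of size polynomial in $n$ and $C$.

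The total time is thus polynomial in the displayed bound. Substituting $H=O(M\sqrt\gamma/\varepsilon)$ and $\log C=O(\log(M/\varepsilon\delta))$ gives the result. ■

Suppose two descriptions are erased independently, each with probability $\theta$. Then $\gamma=1$ and $\delta=\theta/(1+\theta)$. For $\theta\ge N^{-O(1)}$, the run time is $2^{O(\varepsilon^{-2}\log^2(N/\varepsilon))}n^{O(1)}$. By Theorem 1, no quasi-polynomial algorithm achieves even a polynomial approximation factor for three descriptions in this regime, unless all of NP has quasi-polynomial algorithms.

### D. More Descriptions over a Fixed Channel

With three or more descriptions, index vectors can conflict through shared subvectors, and counts alone no longer show which vectors remain usable. Lemma 1 still allows the relevant decoder entries to be stored explicitly.

**Theorem 3:** Fix $M$, and suppose $q(\{m\})\ge\delta>0$ for every $m$. At any rates, an $M$-description scalar quantizer with $J\le(1+\varepsilon)J^\star$ can be designed in time $2^{O((\Lambda/\varepsilon\delta)^{M+1})}n^{O(1)}$. For fixed $\varepsilon$ and $\delta$, this is quasi-polynomial when $U$ and $1/p_{\min}$ are at most $N^{O(1)}$.

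*Proof:* Apply Section III-B with $2^{-M}\varepsilon$ in place of $\varepsilon$. For each pattern of positive probability, round every codeword in use as in (2), at the least scale of a cell that uses it. By (1), each $\sqrt{f_{\alpha(x)}(x)}$ rises by at most $2^{M/2}\eta\rho(x)$. The rounded code has distortion at most
$$(1+2\eta+2^{M/2}\eta)^2(1+\eta)J^\star\le(1+\varepsilon)J^\star .$$

Consider the boundary between two consecutive cells, and choose $t$ between their atoms. Call an index *open* if cells on both sides use it. Let $c$ and $c'$ be two such cells on opposite sides, with $\sigma_c\ge\sigma_{c'}$. By Lemma 1(d), both $W_c$ and $W_{c'}$ lie within $5\sigma_c/(\eta\sqrt\delta)$ of the unrounded side codeword of the index. So $W_c$ lies within $10\sigma_c/(\eta\sqrt\delta)$ of $t$. Each scale has $O(1/(\eta\sqrt\delta))$ such atoms. Hence each description has at most $w'=O(\Lambda/(\eta\sqrt\delta))$ open indices.

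Now sweep from left to right. A state records the number of symbols already coded and the number of indices introduced in each description, which may not exceed $K_m$. It also keeps at most $w'$ *live* indices per description, identified by their positions in a list. For each pattern $b$ with $q(b)>0$ and each vector $r_b$ of live indices, it stores either a codeword in $Y(q(b))$ or a blank.

A transition codes the next interval of symbols with a vector $r$ of live or newly introduced indices. It fills any blank entries $r_b$, pays the resulting distortion, and then permanently retires any chosen indices.

A decoder entry is kept for as long as it can be used again. So every path that covers $\mathcal X$ defines a valid code whose distortion is the length of the path. Keeping exactly the open indices live shows that the rounded reference code is such a path.

The number of states is at most
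$$(N+1)^{M+1}(w'+1)^M\,O(N\Lambda/\eta)^{(w'+1)^M}.$$
Since $N\le U+1$, we have $\log(N\Lambda/\eta)=O(\Lambda)$. A shortest path computation gives the stated time. ■

## V. Conclusions

For a fixed channel, two-description scalar quantizers and scalar quantizers with a fixed number of resolutions can be designed to within any fixed factor above the global optimum in polynomial time, at every rate. The schemes use convexity of the finest partition together with cuts at which few scales interact. When erasures are inverse-polynomially rare, two descriptions remain approximable in quasi-polynomial time, while three are NP-hard to approximate.

The dependence on $\varepsilon$ is exponential and the constants are large, so these results establish tractability without providing a practical design procedure. They leave open whether three or more descriptions over a fixed channel admit a polynomial-time scheme, and they do not address variable-rate codes.
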